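# Online Kullback–Leibler Control without Resets: Provable Logarithmic Regret and the Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers that pay a Kullback–Leibler (KL) price for leaving a reference behavior often face costs that change unpredictably. For linearly solvable Markov decision processes with adversarial costs, Neu and Gómez (COLT 2017) gave an $O(\log^2T)$ regret bound and conjectured that $O(\log T)$ is attainable. We prove the conjecture and determine the optimal leading constant. The minimax regret against all stationary policies, including those that never mix, is $(\kappa+o(1))\log T$, where $\kappa$ is an explicit variance of Ruelle–Bowen walks. We also obtain $O(\log T)$ regret in general KL-regularized Markov decision processes with unknown dynamics and bandit feedback, along a single trajectory. Both results rest on the equivalence between robust and imitation-regularized transport. We use it to show that every policy is dominated, for all cost sequences at once, by a uniformly mixing policy.

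## I. Introduction

KL penalties relative to a reference policy are common in control and reinforcement learning. Linearly solvable Markov decision processes (LMDPs) [1] are the basic example. When costs vary arbitrarily and the system cannot be restarted, performance is measured by regret against the best stationary policy [2]. For LMDPs, Guan, Raginsky and Willett [3] obtained regret $O(T^{3/4+\epsilon})$ against uniformly mixing policies. Neu and Gómez [4] gave an $O(\log^2T)$ bound for following the leader and conjectured that $O(\log T)$ is possible. We know of no later improvement and no matching lower bound. Moreover, although [4] defines regret against all stationary policies, its proof applies a mixing estimate to the comparator. Without that restriction, following the leader has linear regret (Remark 1).

Results in neighboring models do not answer the question. Without regularization, regret of order $\sqrt T$, up to logarithms, is known under bandit feedback when the dynamics are known and all policies mix [5]. The logarithmic bounds for KL-regularized learning in [6], [7] concern stochastic rewards in bandit or episodic models. Those in [8], [9] concern linear systems.

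This study settles the LMDP problem by finding its minimax regret to leading order (Theorem 4). It also extends the logarithmic rate to stochastic, unknown dynamics with bandit feedback (Theorem 3). We start from the work of Oishi et al. [10], who, building on [11] (see also [12]), showed that imitation-regularized transport on a network solves a worst-case problem over path costs. We use this idea in the opposite direction. The flow with the least worst-case regret against a given policy is an imitation-regularized optimum, so it inherits the mixing of the reference. This removes non-mixing comparators from the problem.

Section II states the problems and recalls the Ruelle–Bowen walk. Section III proves the domination result, and Section IV derives logarithmic regret. Section V finds the exact constant for LMDPs. Section VI concludes.

## II. Preliminary: online KL control and the Ruelle–Bowen walk

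### A. Online KL control

Let $\mathcal X$ be a set of $n$ states, each with finitely many actions, and let $\mathcal Z$ be the set of state–action pairs. The dynamics are a stochastic matrix $p(y|z)$, $z\in\mathcal Z$, $y\in\mathcal X$. Distributions are row vectors and functions are column vectors.

A *rule* $\sigma(a|x)$ induces the kernel $K^p_\sigma(x,y)=\sum_a\sigma(a|x)p(y|x,a)$. A *policy* is a sequence of rules $\pi=(\pi_1,\dots,\pi_T)$. A stationary policy repeats one rule and is identified with it.

Fix a weight $\alpha>0$ and a reference rule $q$ with smallest entry $q_*>0$. We assume only that the reference chain is irreducible and aperiodic. Quantitatively, for given $L$ and $\delta>0$,
$$p\in\mathcal P:=\{p:\ (K^p_q)^L(x,y)\ge\delta\text{ for all }x,y\}.$$
A cost sequence $c=(c_1,\dots,c_T)$, with $c_t\in[0,1]^{\mathcal Z}$, is fixed in advance. With $Z_t=(X_t,A_t)$, the cost of $\pi$ from state $x$ is
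$$J^p_c(\pi;x)=\mathbb E\sum_{t=1}^T\Big[c_t(Z_t)+\alpha D_{\rm KL}\big(\pi_t(\cdot|X_t)\,\|\,q(\cdot|X_t)\big)\Big].$$
A learner knows $T$, starts at $x_1$, and chooses $\pi_t$ from its past observations, possibly at random. Its expected cost $J_c$ is given by the same formula. Its *regret* is $J_c-\min_\sigma J_c^p(\sigma;x_1)$, where the minimum is over all stationary policies.

**Problem 1 (Online KL control).** Minimize the regret when $p\in\mathcal P$ is unknown and round $t$ reveals only $c_t(Z_t)$ and $X_{t+1}$.

**Problem 2 (Online LMDP [3], [4]).** Let $P$ be a known irreducible aperiodic stochastic matrix on $n\ge2$ states, any two of whose rows have intersecting supports. The actions at $x$ are the states $y$ with $P(x,y)>0$. Action $y$ leads to $y$, and $q=P$. The cost $c_t\in[0,1]^{\mathcal X}$ depends only on the state and is revealed in full after $X_{t+1}$ is drawn. Find the minimax regret $R_T^*(P)$.

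The support condition says that the Dobrushin coefficient of $P$ is below one, as assumed in [3], [4]. Those papers take $\alpha=1$.

### B. Floored policies

A rule is *$\gamma$-floored* if $\sigma\ge\gamma q$ entrywise. A policy is $\gamma$-floored if all its rules are. For $\gamma\in(0,1]$, put
$$u=\gamma^{L+1}\delta q_*,\qquad \rho=1-\frac{\gamma^L\delta}{2L}.\tag{1}$$

**Proposition 1.** Let $p\in\mathcal P$ and let all rules be $\gamma$-floored.

(a) Given the history up to $X_t$, each value of $Z_{t+L}$ has probability at least $u$, even if the rules are chosen adaptively. If a policy starts from the stationary law of $K_q^p$, all its state–action laws have entries at least $u$.

(b) If the row vector $v$ sums to zero and $K_1,\dots,K_k$ are kernels of such rules, then $\|vK_1\cdots K_k\|_1\le2\rho^k\|v\|_1$.

*Proof.* Each path of $k$ steps has at least $\gamma^k$ times its probability under $q$. The entries of $(K_q^p)^L$ and of its stationary law are at least $\delta$. This gives (a). A product of $L$ kernels has entries at least $\gamma^L\delta$, so it contracts zero-sum vectors by $1-\gamma^L\delta\le\rho^L$. Since $\rho^L\ge1/2$, (b) follows. ∎

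### C. The Ruelle–Bowen walk

Consider Problem 2 and let $\theta\in\mathbb R^n$. Write the Perron root of the matrix $e^{-\theta(x)/\alpha}P(x,y)$ as $e^{-\lambda(\theta)/\alpha}$. Write its positive right eigenvector as $e^{-h_\theta/\alpha}$, with $h_\theta(x_1)=0$. The *Ruelle–Bowen walk* is the stochastic matrix $R_\theta$ with the same support as $P$ given by
$$\alpha\log\frac{R_\theta(x,y)}{P(x,y)}=\lambda(\theta)-\theta(x)+h_\theta(x)-h_\theta(y).\tag{2}$$
Let $m(\theta)$ be its stationary law. All these objects are smooth in $\theta$, because the Perron root is simple. Put
$$H(\theta)=-\nabla^2\lambda(\theta),\qquad \|v\|_\theta^2=v^\top H(\theta)v.$$
Since $D_{\rm KL}(\sigma(\cdot|x)\|R_\theta(x,\cdot))\ge0$, every rule satisfies
$$\alpha D_{\rm KL}(\sigma(\cdot|x)\|P(x,\cdot))\ge\lambda(\theta)-\theta(x)+h_\theta(x)-\sum_y\sigma(y|x)h_\theta(y).\tag{3}$$

**Proposition 2.** We have $\nabla\lambda(\theta)=m(\theta)$. The matrix $H(\theta)$ is positive semidefinite with kernel $\mathbb R\mathbf 1$, and $H(\theta+s\mathbf 1)=H(\theta)$ for all real $s$.

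*Proof.* Let primes denote derivatives in a direction $v$, and put $d(x,y)=\lambda'-v(x)+h'(x)-h'(y)$. Differentiate $\sum_yR_\theta(x,y)=1$ once and twice, and average over $x\sim m(\theta)$. This gives
$$\lambda'=\langle m(\theta),v\rangle,\qquad-\lambda''=\frac1\alpha\sum_{x,y}m(\theta)(x)R_\theta(x,y)\,d(x,y)^2.$$
If $\lambda''=0$, then $h'$ is constant on the support of each row. These supports intersect pairwise and cover $\mathcal X$, so $h'$ is constant, and hence so is $v$. The remaining claims follow from $\lambda(\theta+s\mathbf 1)=\lambda(\theta)+s$. ∎

**Remark 1.** Take two states and $\alpha=1$, and let $P$ switch state with probability $2/3$. Let $c_t$ equal $0$ on the alternating path from $x_1$ and $1$ off it. The stationary policy that always switches pays $\log(3/2)<0.41$ per round. Following the leader plays the Ruelle–Bowen walk of the average past cost. This walk converges to $P$, so its cost per round tends to $1/2$ and its regret is linear.

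In the same example, the stationary loss is affine and nonconstant on mixtures of the two self-loops. It is therefore not exp-concave, which answers another question in [4].

## III. Regret-robust transport

### A. Formulation

The *flow* of a policy is its sequence $\mu=(\mu_t)_{t\le T}$ of state–action laws. For fixed $p$ and initial state, the flows form a polytope. If $m_t$ is the state marginal of $\mu_t$, the cost of the policy is
$$\sum_t\langle\mu_t,c_t\rangle+\alpha\sum_{t,x,a}\mu_t(x,a)\log\frac{\mu_t(x,a)}{m_t(x)q(a|x)}.\tag{4}$$
This is continuous and convex in $\mu$, and affine in $c$. On a network it is the objective of [10], with $q$ as the imitated behavior. We leave the terminal law free.

**Problem 3 (Regret-robust transport).** Given $p$, $x$ and a policy $\pi$, find
$$\min_{\pi'}\max_c\ \big[J^p_c(\pi';x)-J^p_c(\pi;x)\big].$$

### B. Relation to imitation-regularized transport

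Put $\gamma_0=\exp(-(1+L/\delta)/\alpha)$, and let $u_0$ be the corresponding value in (1). Write $\mathbb P^\pi$ for the law of the trajectory under $\pi$.

**Theorem 1.** For every $p\in\mathcal P$, $x$ and $\pi$, Problem 3 has a $\gamma_0$-floored solution $\pi^\sharp$ such that, for every cost sequence $c$,
$$J_c^p(\pi^\sharp;x)\le J_c^p(\pi;x)-\alpha D_{\rm KL}\big(\mathbb P^\pi\|\mathbb P^{\pi^\sharp}\big).\tag{5}$$

*Proof.* For a fixed $c$, set $V_{T+1}=0$ and
$$V_t(x)=-\alpha\log\sum_aq(a|x)e^{-(c_t+pV_{t+1})(x,a)/\alpha},\qquad\pi^c_t(a|x)=q(a|x)e^{[V_t(x)-(c_t+pV_{t+1})(x,a)]/\alpha}.$$
Telescoping shows that every policy $\pi'$ satisfies
$$J_c^p(\pi';x)=V_1(x)+\alpha D_{\rm KL}(\mathbb P^{\pi'}\|\mathbb P^{\pi^c}).\tag{6}$$
In the same way, $V_t$ is the optimal cost from round $t$ onward.

Costs are nonnegative, so $\min V_t\ge\min V_{t+1}$. Following $q$ for $L$ rounds gives
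$$V_t\le L+\delta\min V_{t+L}+(1-\delta)\max V_{t+L}.$$
With $\operatorname{sp}=\max-\min$, we obtain $\operatorname{sp}V_t\le L+(1-\delta)\operatorname{sp}V_{t+L}$. When fewer than $L$ rounds remain, $0\le V_t\le L$. Hence $\operatorname{sp}V_t\le L/\delta$ for all $t$. Since $V_t(x)\ge\min V_{t+1}$, every $\pi^c$ is $\gamma_0$-floored.

By (4) and the minimax theorem, Problem 3 has a saddle point $(\mu^*,c^*)$ in flows and cost sequences. The flow $\mu^*$ minimizes the cost under $c^*$. By (6), it is the flow of $\pi^\sharp:=\pi^{c^*}$. The saddle inequality and (6) now give, for every $c$,
$$J_c^p(\pi^\sharp;x)-J_c^p(\pi;x)\le J_{c^*}^p(\pi^\sharp;x)-J_{c^*}^p(\pi;x)=-\alpha D_{\rm KL}(\mathbb P^\pi\|\mathbb P^{\pi^\sharp}).\qquad∎$$

**Remark 2.** Theorem 1 is a complete class theorem in the sense of Wald [13]. Because $\pi^\sharp$ does not depend on the actual costs, it can be computed before play begins. It is generally time-varying even if $\pi$ is stationary.

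## IV. Provable logarithmic regret

In this section, $C$ denotes constants bounded by a fixed polynomial in $|\mathcal Z|$, $L$, $\alpha$, $1/\alpha$ and $1/u$.

### A. Aggregation along one trajectory

Let $\pi^1,\dots,\pi^N$ be $\gamma$-floored policies. The learner works in epochs, each with a model $\hat p\in\mathcal P$.

- If $p$ is known, there is one epoch and $\hat p=p$.
- Otherwise, epochs start at rounds $1,2,4,\dots$. At each start, $\hat p$ is a nearest point of $\mathcal P$ to the empirical transition frequencies, in the maximum row $\ell_1$ norm. Unvisited rows of the empirical matrix are set to be uniform.

At the start of an epoch, give every $\pi^j$ the stationary law of $K_q^{\hat p}$ as its state law. Let $\mu_t^j$ be its subsequent flow under $\hat p$, with state marginal $m_t^j$. For a probability vector $w$ on $\{1,\dots,N\}$, define
$$\mu_t^w=\sum_jw(j)\mu_t^j,\qquad m_t^w=\sum_jw(j)m_t^j,\qquad\pi_t^w(a|x)=\frac{\mu_t^w(x,a)}{m_t^w(x)},\qquad K_t^w=K^{\hat p}_{\pi_t^w}.$$
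Then $\pi_t^w$ is $\gamma$-floored, $\mu_t^w\ge u$, and $m_{t+1}^w=m_t^wK_t^w$.

The weights $w_1$ are uniform, and weights carry over between epochs. In round $t$ the learner plays $\pi_t=\pi_t^{w_t}$ and computes
$$\ell_t=c_t(Z_t)+\alpha\log\frac{\pi_t(A_t|X_t)}{q(A_t|X_t)},\qquad g_t(j)=\Big(\frac{\mu_t^j(Z_t)}{\mu_t^{w_t}(Z_t)}-1\Big)\ell_t,$$
$$D_t(j)=\|\mu_t^j-\mu_t^{w_t}\|_1^2,\qquad S_t=\sum_jw_t(j)D_t(j).$$
With parameters $\beta,\eta>0$, it then sets
$$y_t(j)=g_t(j)+\beta\big(D_t(j)-S_t\big),\qquad w_{t+1}(j)=w_t(j)\big(1-\eta y_t(j)\big).$$
The weights remain normalized because $\sum_jw_t(j)y_t(j)=0$. This is the Prod update [14] with a penalty on the dispersion of the flows. As in [9] for linear systems, curvature will pay for both movement and model error.

**Theorem 2.** There are $\beta$ and $\eta$, independent of $N$, $T$ and $p\in\mathcal P$, such that for every $c$, $i$ and $x$,
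$$J_c\le J_c^p(\pi^i;x)+\begin{cases}C(1+\log N)&\text{if $p$ is known},\\C(1+\log N+\log T)&\text{otherwise}.\end{cases}$$

*Proof.* Fix $i$ and write $g_t=g_t(i)$ and $D_t=D_t(i)$. Put $B=1+\alpha\log(1/u)$ and $G=B/u+2$. Assume $\beta\le1$ and $4\eta G\le1-\rho$. The constants in Steps 1–4 do not depend on $\beta$ or $\eta$.

For an epoch $I=\{t_0,\dots,t_1\}$, let $\varepsilon_I=\max_z\|p(\cdot|z)-\hat p(\cdot|z)\|_1$.

*Step 1: the weights.* Since $|\ell_t|\le B$ and $D_t(j),S_t\le4$,
$$|y_t(j)|\le G\big(\sqrt{D_t(j)}+\sqrt{S_t}\big)\le4G.$$
Use $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$, together with $w_{T+1}(i)\le1$. This gives
$$-\sum_tg_t\le\frac{\log N}\eta+(\beta+2\eta G^2)\sum_tD_t-(\beta-2\eta G^2)\sum_tS_t.\tag{7}$$
Also $w_{t+1}\ge\rho w_t$. Hence, for $t\le r$ in $I$,
$$\sum_jw_t(j)D_r(j)\le\rho^{t-r}S_r.\tag{8}$$
Let $\Delta_{t,r}=\|\mu_r^{w_{t+1}}-\mu_r^{w_t}\|_1$. By centering, Cauchy–Schwarz and (8),
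$$\Delta_{t,r}=\eta\Big\|\sum_jw_t(j)y_t(j)(\mu_r^j-\mu_r^{w_r})\Big\|_1\le2\eta G\rho^{(t-r)/2}\sqrt{S_tS_r}.$$
The total movement is therefore of second order in the dispersion:
$$M_I:=\sum_{t\le r\text{ in }I}\rho^{r-t}\Delta_{t,r}\le C\eta\sum_{t\in I}S_t.\tag{9}$$

*Step 2: curvature.* Put
$$k_t=\sum_xm_t^i(x)D_{\rm KL}(\pi_t^i(\cdot|x)\|\pi_t(\cdot|x)),\qquad v_t=m_t^i-m_t^{w_t}.$$
Then $v_{t_0}=0$ and, within $I$,
$$v_{t+1}=v_tK_t^{w_t}+m_t^i\big(K^{\hat p}_{\pi_t^i}-K_t^{w_t}\big)+\big(m_{t+1}^{w_t}-m_{t+1}^{w_{t+1}}\big).$$
The last two terms are zero-sum vectors. Their norms are at most $\sqrt{2k_t}$, by Pinsker's inequality, and $\Delta_{t,t+1}$. Proposition 1(b) gives
$$\sqrt{D_t}\le\sqrt{2k_t}+\|v_t\|_1\le\sqrt{2k_t}+2\sum_{s=t_0}^{t-1}\rho^{t-1-s}\big(\sqrt{2k_s}+\Delta_{s,s+1}\big).$$
By Young's convolution inequality and $\Delta_{s,s+1}\le2$, there is a constant $C_1$ with
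$$\sum_{t\in I}D_t\le C_1\Big(\sum_{t\in I}k_t+M_I\Big).\tag{10}$$

*Step 3: a regret identity.* Let $U_t$ be the cost of $\pi^i$ from round $t$ onward under the true dynamics, with $U_{T+1}=0$. It is deterministic, and $\operatorname{sp}U_t\le C$ by Proposition 1(b). Put $\psi_t(x,a)=pU_{t+1}(x,a)-U_t(x)$, so that $|\psi_t|\le C$. Define
$$\varphi_t^w(x)=\sum_a\pi_t^w(a|x)\left[\frac{\mu_t^i(x,a)}{\mu_t^w(x,a)}\Big(c_t(x,a)+\alpha\log\frac{\pi_t^w(a|x)}{q(a|x)}\Big)+\psi_t(x,a)\right].$$
On the convex set of laws with entries at least $u$, both $\varphi_t^w$ and $K_t^w$ are $C$-Lipschitz functions of $\mu_t^w$. The Bellman equation for $U_t$ says that $\varphi_t^w=0$ when $\mu_t^w=\mu_t^i$. Thus
$$\|\varphi_t^w\|_\infty\le C\|\mu_t^w-\mu_t^i\|_1.\tag{11}$$
Given the history up to $X_t$, the conditional mean of $\ell_t+g_t+U_{t+1}(X_{t+1})-U_t(X_t)$ is $\varphi_t^{w_t}(X_t)$. Summing gives
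$$J_c-U_1(x_1)=\mathbb E\sum_t\varphi_t^{w_t}(X_t)-\mathbb E\sum_tg_t.\tag{12}$$
The Bellman equation also gives
$$\langle m_t^{w_t},\varphi_t^{w_t}\rangle=-\alpha k_t+\langle\mu_t^{w_t}-\mu_t^i,\psi_t\rangle.$$
Replacing $p$ by $\hat p$ in $\psi_t$ bounds the last inner product by
$$\langle m_{t+1}^{w_t}-m_{t+1}^i,U_{t+1}\rangle-\langle m_t^{w_t}-m_t^i,U_t\rangle+C\varepsilon_I\sqrt{D_t}.$$
Here the laws at time $t_1+1$ are propagated with the model of $I$. The sum over $I$ telescopes, apart from boundary terms and errors of size $C\Delta_{t,t+1}$. Hence
$$\sum_{t\in I}\langle m_t^{w_t},\varphi_t^{w_t}\rangle\le-\alpha\sum_{t\in I}k_t+C\Big(1+M_I+\varepsilon_I\sum_{t\in I}\sqrt{D_t}\Big).\tag{13}$$

*Step 4: from flows to the trajectory.* The state $X_t$ is correlated with $w_t$, so we solve a Poisson equation with frozen weights. Let $\mathbf 1_x$ be the point mass at $x$, and set
$$\Phi_t^w(x)=\sum_{r=t}^{t_1}(\mathbf 1_x-m_t^w)K_t^w\cdots K_{r-1}^w\varphi_r^w,\qquad\Phi_{t_1+1}^w=0.$$
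Then
$$\varphi_t^w-\langle m_t^w,\varphi_t^w\rangle\mathbf 1=\Phi_t^w-K_t^w\Phi_{t+1}^w.\tag{14}$$

We need two estimates. For the first, replace $w$ by $w'$ one factor at a time in the $r$th summand. Multiplication by a kernel, or by a difference of kernels, keeps a row vector zero-sum. Proposition 1(b) therefore applies on both sides of the replaced factor, and the summand changes by at most $C\rho^{r-t}\sum_{s=t}^r\|\mu_s^w-\mu_s^{w'}\|_1$. Summing over $r$ gives
$$\|\Phi_t^w-\Phi_t^{w'}\|_\infty\le C\sum_{s=t}^{t_1}\rho^{s-t}\|\mu_s^w-\mu_s^{w'}\|_1.\tag{15}$$

For the second, (11) and Proposition 1(b) give
$$\|\Phi_t^w\|_\infty\le C\sum_{r=t}^{t_1}\rho^{r-t}\|\mu_r^w-\mu_r^i\|_1\le C.$$
By (8), $\|\mu_r^{w_t}-\mu_r^i\|_1\le\sqrt{D_r}+\rho^{(t-r)/2}\sqrt{S_r}$. Therefore
$$\sum_{t\in I}\|\Phi_{t+1}^{w_t}\|_\infty\le C\sum_{t\in I}\big(\sqrt{D_t}+\sqrt{S_t}\big).\tag{16}$$

The costs are fixed in advance, so the function $\Phi_{t+1}^{w_t}$ is measurable with respect to the history up to $X_t$. The conditional mean of $\Phi_{t+1}^{w_t}(X_{t+1})$ thus differs from $K_t^{w_t}\Phi_{t+1}^{w_t}(X_t)$ by at most $\varepsilon_I\|\Phi_{t+1}^{w_t}\|_\infty$. Evaluate (14) at $(w_t,X_t)$, take expectations and telescope. By (15) and (16),
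$$\mathbb E\sum_{t\in I}\big[\varphi_t^{w_t}(X_t)-\langle m_t^{w_t},\varphi_t^{w_t}\rangle\big]\le C\,\mathbb E\Big[1+M_I+\varepsilon_I\sum_{t\in I}\big(\sqrt{D_t}+\sqrt{S_t}\big)\Big].\tag{17}$$

*Step 5: choice of parameters.* Take $\beta=\min\{1,\alpha/(2C_1)\}$. Insert (7), (13) and (17) into (12), and then use (10) and (9). The coefficients of $\sum D_t$ and $\sum S_t$ are both at most $-\beta+C\eta$. Choose $\eta$ so that they are at most $-\beta/2$. Since $C\varepsilon\sqrt s-\beta s/2\le C^2\varepsilon^2/(2\beta)$, we obtain
$$J_c-U_1(x_1)\le\frac{\log N}\eta+C\sum_I\big(1+|I|\,\mathbb E\varepsilon_I^2\big).\tag{18}$$
Moreover, $U_1(x_1)\le J_c^p(\pi^i;x)+C$. This proves the bound for known $p$.

For unknown $p$, let $b=\lfloor(t_0-1)/(L+1)\rfloor$ and suppose $b\ge1$. Let $N_z$ count the visits to $z$ before $t_0$, and let $N_{zy}$ count those followed by $y$. Proposition 1(a) and the Azuma–Hoeffding inequality give
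$$\Pr(N_z<ub/2)\le e^{-u^2b/2}.$$
The martingale $N_{zy}-N_zp(y|z)$ has second moment at most $t_0$. Each empirical frequency therefore has mean squared error at most
$$\frac{4t_0}{(ub)^2}+e^{-u^2b/2}\le\frac C{t_0}.$$
Projection onto $\mathcal P$ at most doubles the error, so $\mathbb E\varepsilon_I^2\le C/t_0$. This also holds trivially when $b=0$. Since $|I|\le t_0$ and there are at most $1+\log_2T$ epochs, (18) completes the proof. ∎

### B. Regret against all stationary policies

We now take $\gamma=\gamma_0$. Call a rule *degenerate* if one of its entries is less than $u_0/4$.

**Theorem 3.** Consider Problem 1 with $T\ge2$.

(a) There is a learner with regret at most $C\log T$ for every $p\in\mathcal P$ and every $c$.

(b) There are a constant $W$, independent of $T$, and a learner using $\gamma_0$-floored rules, such that $J_c\le J_c^p(\sigma;x_1)+W$ for every $p\in\mathcal P$, every $c$ and every degenerate $\sigma$.

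*Proof.* Choose $T^{-2}$-nets of the set of rules and of $\mathcal P$, in the maximum row $\ell_1$ norm. For every net rule $\sigma'$, net point $p'\in\mathcal P$ and state $x$, include the policy $\pi^\sharp$ given by Theorem 1. The resulting class has $\log N\le C\log T$. Apply Theorem 2 to it.

Given $\sigma$ and $p$, let $\sigma'$ and $p'$ be their approximations. Replacing the dynamics or the rule by its approximation changes each state–action law by at most $1/T$ in $\ell_1$. The map $\sigma\mapsto D_{\rm KL}(\sigma(\cdot|x)\|q(\cdot|x))$ is bounded and $\tfrac12$-Hölder. Each replacement therefore changes a total cost by at most $C$. By (5), for every $x$,
$$J_c\le J_c^p(\sigma;x)+C\log T-\alpha D_{\rm KL}(\mathbb P^{\sigma'}\|\mathbb P^{\pi^\sharp}),\tag{19}$$
where both trajectory laws use $p'$ and start at $x$. This proves (a).

Now let $\sigma$ be degenerate and $T^{-2}\le u_0/4$. Then $\sigma'$ has an entry below $u_0/2$, say at the pair $z$. Split the horizon into blocks of $L+1$ rounds. Given the past, a block ends at $z$ with probability less than $u_0/2$ under $\sigma'$, and at least $u_0$ under $\pi^\sharp$. The chain rule and Pinsker's inequality give
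$$D_{\rm KL}(\mathbb P^{\sigma'}\|\mathbb P^{\pi^\sharp})\ge\frac{u_0^2}2\Big\lfloor\frac T{L+1}\Big\rfloor.$$
By (19), there is a constant horizon $W$ at which $J_c\le\min_xJ_c^p(\sigma;x)$ for every degenerate $\sigma$, wherever the learner starts. Run a fresh copy of this algorithm in each block of $W$ rounds, starting from the current state. Follow $q$ in the final incomplete block, at a cost of at most $W$. Summing over blocks proves (b). ∎

## V. Application to linearly solvable MDPs

### A. Formulation

We return to Problem 2. In this section, constants may depend on $P$ and $\alpha$, but not on $T$ or the costs. For a distribution $\omega$ on $\{0,1\}^n$, let $\theta(\omega)$ be its mean, and define
$$\Psi(a,\omega)=\mathbb E_{\xi\sim\omega}\|\xi-a\|_a^2,\qquad\kappa=\max_\omega\Psi(\theta(\omega),\omega).\tag{20}$$
Proposition 2 shows that $0<\kappa<\infty$. The quantity $\alpha\|v\|_\theta^2$ is the asymptotic variance of $v$ along the walk $R_\theta$. Thus $\kappa$ measures the largest fluctuation of a random cost along the walk that is optimal for its mean.

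**Proposition 3.** There is a constant $C_0$ such that every $a\in[0,1]^n$ admits a vector $b(a)$ with $\|b(a)\|_2\le C_0$ and
$$\|c-a\|_a^2-b(a)^\top H(a)(c-a)\le\kappa\qquad\text{for all }c\in[0,1]^n.$$

*Proof.* The function $\Psi(a,\omega)$ is smooth and is unchanged when a constant vector is added to $a$. On the unit cube, $H(a)$ is uniformly positive definite on $\mathbf 1^\perp$. Hence, for a suitable $C_0$,
$$\Psi(a,\omega)\le\Psi(\theta(\omega),\omega)+C\operatorname{dist}(\theta(\omega)-a,\mathbb R\mathbf 1)\le\kappa+C_0\|H(a)(\theta(\omega)-a)\|_2.$$
The expression $\Psi(a,\omega)-b^\top H(a)(\theta(\omega)-a)$ is affine in each of $b$ and $\omega$. By the minimax theorem, some $b$ with $\|b\|_2\le C_0$ makes it at most $\kappa$ for every $\omega$. This proves the claim at the vertices of the cube. Convexity in $c$ gives the rest. ∎

### B. Results

**Theorem 4.** In Problem 2,
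$$(\kappa-o(1))\log T\le R_T^*(P)\le\kappa\log T+O(1).$$

The upper bound uses a correction of order $1/t$ to the leader, an idea also used for log loss in [15]. The lower bound combines the curvature argument of [16] with the repetition of losses used for delayed prediction in [17].

*Proof of the upper bound.* Write $\bar c_t=t^{-1}\sum_{s\le t}c_s$. We first construct a floored policy whose cost is at most
$$T\lambda(\bar c_T)+\kappa\log T+O(1).\tag{21}$$
For $t\ge3$, put
$$a_t=\bar c_{t-2},\qquad b_t=h_{a_t}+b(a_t),\qquad\theta_t=a_t+\frac{b_t}t,\qquad m_t=m(\theta_t).$$
The vectors $\theta_t$ stay in a fixed compact set, and $m_{t+1}-m_t=O(1/t)$. Both $m_t$ and $m_{t+1}$ are known at the start of round $t$.

*Transport from $m_t$ to $m_{t+1}$.* The bipartite graph joining row $x$ to column $y$ when $P(x,y)>0$ is connected. Hence there is a linear map $\Gamma$ that sends each zero-sum vector $v$ to a signed measure on the edges with first marginal $0$ and second marginal $v$. Set
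$$f_t(x,y)=m_t(x)R_{\theta_t}(x,y)+\Gamma(m_{t+1}-m_t)(x,y).$$
Its marginals are $m_t$ and $m_{t+1}$. From some constant round $t_*\ge4$ onward, $f_t$ is uniformly positive on the edges.

Let $\pi^{(1)}$ play $f_t(x,y)/m_t(x)$ for $t\ge t_*$, and $P$ before that. This policy is $\gamma_1$-floored for a constant $\gamma_1>0$. By Proposition 1(b), treating its state law as $m_t$ for $t\ge t_*$ changes its total cost by $O(1)$.

Its rule differs from $R_{\theta_t}$ by $O(1/t)$, so the KL divergence between their rows is $O(t^{-2})$. By (2), its cost in round $t$, under the state law $m_t$, is
$$\lambda(\theta_t)+\langle m_t,c_t-\theta_t\rangle+\langle m_t-m_{t+1},h_{\theta_t}\rangle+O(t^{-2}).\tag{22}$$

*Expansion.* Put $e_t=c_t-a_t$ and $H_t=H(a_t)$. By Proposition 2, the first two terms of (22) equal
$$\lambda(a_t)+\langle m(a_t),e_t\rangle-\tfrac1t\,b_t^\top H_te_t+O(t^{-2}).\tag{23}$$
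In the third term, replacing $h_{\theta_t}$ by $h_{a_t}$ costs $O(t^{-2})$. We also have $m_t-m(a_t)=O(1/t)$ and $h_{a_{t+1}}-h_{a_t}=O(1/t)$. Summation by parts therefore lets us replace each $m_t$ by $m(a_t)$ at total cost $O(1)$. Finally,
$$a_{t+1}-a_t=\frac{e_{t-1}}{t-1}+O(t^{-2}).$$
Expanding $m(a_t)-m(a_{t+1})$ and shifting the index gives
$$\sum_t\langle m_t-m_{t+1},h_{\theta_t}\rangle=\sum_t\tfrac1t\,h_{a_t}^\top H_te_t+O(1).\tag{24}$$

For the benchmark, let $e'=c_{t-1}-a_t=e_{t-1}+O(1/t)$. Then $\bar c_{t-1}=a_t+e'/(t-1)$ and $\bar c_t=a_t+(e'+e_t)/t$. Taylor expansion at $a_t$ yields
$$t\lambda(\bar c_t)-(t-1)\lambda(\bar c_{t-1})=\lambda(a_t)+\langle m(a_t),e_t\rangle-\tfrac1t\big(e_{t-1}^\top H_te_t+\tfrac12e_t^\top H_te_t\big)+O(t^{-2}).\tag{25}$$
Subtract (25) from (22) and sum, using (23) and (24). Bound the cross term by
$$e_{t-1}^\top H_te_t\le\tfrac12e_{t-1}^\top H_te_{t-1}+\tfrac12e_t^\top H_te_t,$$
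and shift the index using $H_{t+1}/(t+1)-H_t/t=O(t^{-2})$. This gives
$$J_c^p(\pi^{(1)};x_1)-T\lambda(\bar c_T)\le\sum_{t=t_*}^T\frac{e_t^\top H_te_t-(b_t-h_{a_t})^\top H_te_t}t+O(1).\tag{26}$$
Each numerator is at most $\kappa$ by Proposition 3. This proves (21).

*All stationary comparators.* A nondegenerate rule $\sigma$ is $(u_0/4)$-floored. By Proposition 1(b), starting it from its stationary law changes its cost by $O(1)$. Averaging (3) over that law, with $\theta=\bar c_T$, gives
$$J_c^p(\sigma;x_1)\ge T\lambda(\bar c_T)-O(1).$$
Thus $\pi^{(1)}$ has regret at most $\kappa\log T+O(1)$ against every nondegenerate rule.

For degenerate rules, consider the learner of Theorem 3(b). Let $\pi_t^{(2)}(\cdot|x)$ be the conditional law of its action given $X_t=x$, and use $P(x,\cdot)$ if this event has probability zero. The policy $\pi^{(2)}$ is $\gamma_0$-floored and has the same state–action laws as that learner. By convexity of the KL divergence, its cost is no larger. Since $P$ is known, $\pi_t^{(2)}$ can be computed from $c_1,\dots,c_{t-1}$.

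Apply Theorem 2 with known dynamics, $\gamma=\min\{\gamma_0,\gamma_1\}$, and the two policies $\pi^{(1)}$ and $\pi^{(2)}$. This is legitimate because both are fixed policies once $c$ is fixed, and the algorithm does not need their round-$t$ rules before round $t$. Aggregation adds only $O(1)$ to the smaller of their costs. ∎

*Proof of the lower bound.* Draw $\omega$ from a Dirichlet prior with positive parameters on the distributions over $\{0,1\}^n$. Constants below may depend on this prior. Given $\omega$, draw $\xi_1,\xi_2,\dots$ independently from $\omega$, and set
$$c_{2k-1}=c_{2k}=\xi_k.$$
Let $\theta=\theta(\omega)$ and $\hat\theta_k=\mathbb E[\theta\mid\xi_1,\dots,\xi_{k-1}]$. This posterior mean is a martingale with increments $O(1/k)$. It differs from the empirical mean by $O(1/k)$.

Fix any learner. The states $X_{2k-1}$ and $X_{2k}$ are both drawn before $\xi_k$ is revealed. They are therefore conditionally independent of $\xi_k$ given $\xi_1,\dots,\xi_{k-1}$. In particular,
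$$\mathbb E\,c_t(X_t)=\mathbb E\,\hat\theta_k(X_t)\qquad\text{for }t=2k-1,\,2k.$$
Put $\tilde h_\theta=h_\theta-\theta$. For $k\ge2$, apply (3) with $\hat\theta_k$ in rounds $2k-2$ and $2k-1$. The KL costs of these two rounds, together with the state costs of rounds $2k-1$ and $2k$, have expectation at least
$$\mathbb E\big[2\lambda(\hat\theta_k)+\tilde h_{\hat\theta_k}(X_{2k-2})-\tilde h_{\hat\theta_k}(X_{2k})\big].$$
The same conditional independence makes the first-order Taylor term vanish in
$$\mathbb E\big[\tilde h_{\hat\theta_{k+1}}(X_{2k})-\tilde h_{\hat\theta_k}(X_{2k})\big]=O(k^{-2}).$$
Summing over $k$ and discarding the remaining nonnegative costs gives
$$\mathbb EJ_c\ge2\sum_{k=2}^{\lfloor T/2\rfloor}\mathbb E\lambda(\hat\theta_k)-O(1).$$
By (2), the stationary comparator $R_\theta$ has expected cost $T\,\mathbb E\lambda(\theta)+O(1)$.

Expand $\lambda(\theta)$ at $\hat\theta_k$. The linear term has mean zero. Given $\omega$, the second moment matrix of $\hat\theta_k-\theta$ is $\operatorname{Cov}_\omega(\xi)/k+O(k^{-2})$, and its third absolute moment is $O(k^{-3/2})$. Therefore
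$$\mathbb E[\lambda(\hat\theta_k)-\lambda(\theta)]=\tfrac12\mathbb E\|\hat\theta_k-\theta\|_\theta^2+O(k^{-3/2})=\frac{\mathbb E\Psi(\theta(\omega),\omega)}{2k}+O(k^{-3/2}).$$
It follows that
$$R_T^*(P)\ge\mathbb E\Psi(\theta(\omega),\omega)\,\log T-O(1).$$
The function $\omega\mapsto\Psi(\theta(\omega),\omega)$ is continuous. Choosing priors that concentrate near a maximizer in (20) gives $\liminf_TR_T^*(P)/\log T\ge\kappa$. ∎

**Remark 3.** Problem 2 is a special case of Problem 1 with additional information, so the order $\log T$ in Theorem 3(a) is optimal. Setting $b_t=0$ in $\pi^{(1)}$ gives an algorithm that solves one Perron eigenproblem per round. By (26), it already has $O(\log T)$ regret against uniformly mixing comparators.

**Remark 4.** The constant $\kappa$ depends strongly on the network. Suppose first that all entries of $P$ equal $1/n$, with $n$ even. Then $\alpha\|v\|_\theta^2$ is the variance of $v$ under $m(\theta)$, which gives $\kappa\le1/(4\alpha)$. Equality is attained when $\omega$ is uniform on the indicators of two complementary halves of $\mathcal X$.

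In contrast, take states $0,1,2$ with
$$P(0,1)=P(0,2)=P(1,0)=P(1,1)=P(2,0)=P(2,2)=\tfrac12.$$
Let $\theta=(1,\frac12+\tau,\frac12-\tau)$ and $\zeta=e^{-1/(2\alpha)}$. The Perron root is $\zeta r/2$, where
$$r=\frac\zeta{re^{\tau/\alpha}-1}+\frac\zeta{re^{-\tau/\alpha}-1}.$$
At $\tau=0$ we have $r(r-1)=2\zeta$, and implicit differentiation gives
$$-\frac{d^2\lambda}{d\tau^2}=\frac{r(r+1)}{\alpha(r-1)(2r-1)}\ge\frac1{2\alpha\zeta}.$$
Taking $\omega$ uniform on $(1,1,0)$ and $(1,0,1)$ yields $\kappa\ge e^{1/(2\alpha)}/(8\alpha)$. For fixed $\mathcal Z$, $q$, $L$ and $\delta$, the constant in Theorem 3(a) is $e^{O(1/\alpha)}$ as $\alpha\to0$. This example shows that exponential dependence on $1/\alpha$ cannot be avoided.

## VI. Conclusion

We established two results: (1) the minimax regret of online LMDPs is $(\kappa+o(1))\log T$, which proves the conjecture of Neu and Gómez with the optimal constant, and (2) the order $\log T$ persists with stochastic unknown dynamics and bandit feedback. Neither result assumes that the comparator mixes, because regret-robust transport replaces it with a policy that does.

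Both results concern expected regret against costs fixed in advance, and their algorithms use policy classes of size exponential in the number of states. It remains open whether the same guarantees can be obtained in polynomial time. The exact leading constant under bandit feedback is also open.
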